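\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\B}{\mathcal B}
\newcommand{\done}{\hfill$\square$\medskip}
\makeatletter
\renewcommand\@biblabel[1]{\relax}
\makeatother

\begin{document}

\title{Maximal propensity score matching with the least caliper in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N$ subjects sorted by a scalar score, Ruzankin's algorithm matches the maximal number of pairs under a given Lipschitz caliper in $O(N)$ operations. We show that $O(N)$ operations also suffice to find, among all such matchings, one with the least maximal within-pair distance. The same holds for any prescribed number of pairs. Thus the least sufficient caliper can be computed exactly in linear time, whereas the best previous method known to us needs $O(N\log N)$ operations on sorted data. The algorithm is deterministic, and its order of complexity is optimal.

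We also treat 1-to-$n$ matching and arbitrary real weights. In particular, the Prokhorov distance between two sorted discrete distributions on the line is computable in linear time.
\end{abstract}

\section*{Introduction}

The propensity score is the conditional probability of treatment given the observed covariates. Rosenbaum and Rubin (1983) showed that, given this score, the covariates have the same distribution among treated and control subjects. An observational study can therefore be based on pairs of subjects with close scores. The largest distance permitted within a pair is called the caliper. A narrow caliper gives close pairs but leaves more subjects unmatched.

Ruzankin (2017, Theorem~1) proved that one pass through the sorted scores yields the maximal number of pairs under any caliper that is 1-Lipschitz in both scores. That algorithm is related to the rule of Glover (1967) for convex bipartite graphs. It does not minimize the distances within the pairs. Ruzankin also posed the inverse problem of finding the least caliper which allows a given number of pairs, and solved it to accuracy $2^{-l}$ by bisection in $O(lN)$ operations. Yu, Silber, and Rosenbaum (2020) likewise combine Glover's algorithm with bisection to find the least caliper under which all treated subjects can be matched.

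An exact answer can be obtained by searching the matrix of distances with the selection algorithm of Frederickson and Johnson (1984). This is the standard approach to bottleneck matching (see, e.g., Cabello et al., 2023). It tests $O(\log N)$ calipers and takes $O(N\log N)$ operations even on sorted data. We know of no better earlier bound for an arbitrary prescribed number of pairs. Angrick et al.\ (2026) showed that solving the problem for all numbers of pairs at once is at least as hard as $(\min,+)$-convolution.

In this paper we solve the problem for any one number of pairs in $O(N)$ operations. We borrow the subdivision of a sorted matrix into cells, and the counting of cells along diagonals, from Frederickson and Johnson (1984). Frederickson and Zhou (2017) reach linear time for path and tree partitioning by postponing subdivisions and making the tests cheaper, and we have the same aim. Our way to it is different. We test an approximation lying between two calipers, and learn a bound in terms of only one of them. We also tolerate a controlled fraction of unnecessary subdivisions, in the spirit of the soft heap of Chazelle (2000). The resulting constant in $O(N)$ is very large, so the result determines the complexity of the problem but is not offered as a practical replacement for bisection.

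Sec.~1 presents the main result and the algorithm. Sec.~2 deals with 1-to-$n$ matching and weighted observations. We prove that the algorithm is correct in Sec.~3 and bound its complexity in Sec.~4. The remaining proofs are in Sec.~5.

\section{One-to-one matching}

Let the scores of the treated and of the control subjects be, respectively,
\begin{equation}\label{sort}
X_1\le\cdots\le X_K\quad\mbox{and}\quad Y_1\le\cdots\le Y_L,
\end{equation}
and put $N=K+L$. The order (\ref{sort}) is assumed throughout. A matching is a set of disjoint pairs $(i,j)$. It obeys the caliper $c(x,y)\ge0$ if $|X_i-Y_j|\le c(X_i,Y_j)$ for all its pairs. As in Ruzankin (2017), we suppose that
\begin{equation}\label{lip}
|c(x,y)-c(x',y')|\le|x-x'|+|y-y'|.
\end{equation}
A large constant $c$ corresponds to matching without a caliper. An arithmetic operation, a comparison, a memory access, and an evaluation of $c$ each count as one operation. Denote by $M$ the maximal number of pairs in a matching which obeys the caliper.

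\begin{theorem}\label{main}
For any given integer $k$, $1\le k\le M$, and in particular for $k=M$, a deterministic algorithm finds in $O(N)$ operations a matching which minimizes
$$\max_{(i,j)}|X_i-Y_j|$$
among all matchings of $k$ pairs that obey the caliper.
\end{theorem}

The proof is in Sec.~5. The order $N$ cannot be reduced: for $k=K=L$ and no caliper the minimum equals $\max_i|X_i-Y_i|$, and in the worst case every score must be read.

\subsection{Costs, capacities, and the threshold}

We will solve a more general problem. Give the subjects real \emph{capacities} $u_i\ge0$ and $v_j\ge0$. A \emph{plan} is an array $f_{ij}\ge0$ with $\sum_jf_{ij}\le u_i$ and $\sum_if_{ij}\le v_j$. Its \emph{size} is $|f|=\sum f_{ij}$, and it \emph{uses} the pairs with $f_{ij}>0$. Matchings are the integer plans for unit capacities. Put $U_i=u_1+\cdots+u_i$ and $V_j=v_1+\cdots+v_j$, with $U_0=V_0=0$.

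Call a pair $(i,j)$ \emph{low} if $Y_j<X_i$ and \emph{high} otherwise. Its \emph{shadow} is
$$\{(i',j'):i'\ge i,\ j'\le j\}\ \mbox{ if it is low},\qquad
\{(i',j'):i'\le i,\ j'\ge j\}\ \mbox{ if it is high}.$$
All pairs in the shadow have the same type as $(i,j)$. Let $w(i,j)\in\mathbb R\cup\{+\infty\}$ be a cost, computable in $O(1)$ operations, such that
\begin{equation}\label{mono}
w(i',j')\ge w(i,j)\quad\mbox{whenever $(i',j')$ is in the shadow of $(i,j)$.}
\end{equation}
No convexity of the cost is required.

Put $D=2^{17}$ and $S=D^H$, where $H\ge1$ is the least integer with $D^H\ge\max\{K,L\}$. Then $S=O(N)$. We extend each group to $S$ subjects by copies of its last subject, with the same costs and with zero capacity. This preserves (\ref{mono}) and does not change the plans.

To break ties, define the \emph{key} of a pair as
$$\tau(i,j)=\big(w(i,j),\ \pm(j-i),\ i,\ j\big),$$
with plus for high pairs and minus for low ones. Keys are compared lexicographically. They are distinct, and each pair has the least key in its shadow. The symbols $\bot$ and $\top$ are regarded as smaller and greater than all keys.

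Let $F(t)$ be the maximal size of a plan using only pairs with keys less than $t$. Let the \emph{target} $k(t)$ be a nonincreasing real function of the key, computable in $O(1)$ operations. The \emph{threshold} $t^*$ is the greatest key with $F(t)<k(t)$, or $\bot$ if there is none. As $F$ is nondecreasing, for every key $t$,
\begin{equation}\label{thr}
t\le t^*\iff F(t)<k(t).
\end{equation}
If the target is a constant $k$ with $0<k\le\min\{U_S,V_S\}$, then $t^*$ is the least key $t$ such that the pairs with keys at most $t$ admit a plan of size $k$.

Once $t^*$ is known, a plan is obtained by the following weighted form of Ruzankin's algorithm. It works on copies of the capacities and records only the entries $f_{ij}$ that it assigns.

\medskip
\noindent{\bf Algorithm A} (for a given $t$).
\begin{lstlisting}
$i:=1$; $j:=1$
while ($i\le S$ and $j\le S$)
   if ($\tau(i,j)\le t$)
      $f_{ij}:=\min\{u_i,v_j\}$; $u_i:=u_i-f_{ij}$; $v_j:=v_j-f_{ij}$
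      if ($u_i=0$) $i:=i+1$ else $j:=j+1$
   else
      if ($(i,j)$ is low) $j:=j+1$ else $i:=i+1$
   end if
end while
\end{lstlisting}

\begin{lemma}\label{greedy}
Algorithm~A finds in $O(N)$ operations a plan of maximal size among those using only keys at most $t$. For integer capacities the plan is integer.
\end{lemma}

For completeness, a proof is given in Subsection~3.1.

\subsection{The main algorithm}

{\bf Cells.} The $S\times S$ table of pairs is the \emph{cell} of height $H$. Its rows correspond to treated subjects. A cell of height $h\ge1$ is a square of side $D^h$ and is divided into $D^2$ equal squares of height $h-1$, its \emph{children}. Cells of height $0$ are single pairs.

A cell $Q=[i_1,i_2]\times[j_1,j_2]$ is \emph{pure} if all its pairs have the same type, and \emph{mixed} otherwise. For a pure cell let $a(Q)$ and $b(Q)$ be its least and greatest keys, and call the pair with key $a(Q)$ its \emph{corner}. For a mixed cell put $a(Q)=\bot$ and $b(Q)=\top$. These data are determined by the two pairs $(i_1,j_2)$ and $(i_2,j_1)$. If the first is low, then the cell is low and this pair is its corner. If the second is high, then the cell is high and that pair is its corner. In both cases the other pair has key $b(Q)$, and $Q$ lies in the shadow of its corner. In the remaining case the cell is mixed.

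The algorithm grows a tree of cells whose root is the table. To \emph{split} a leaf is to attach all its children. Each leaf is labelled \emph{open} or \emph{closed}, and only pure leaves are ever closed.

\medskip
{\bf The test.} A pair is \emph{blocked} if it lies in the shadow of the corner of a closed leaf. Let $G$ be the maximal size of a plan which uses no blocked pairs. We maintain $G$ by means of $2\times2$ matrices with the associative product $(A\otimes B)_{rs}=\max_q(A_{rq}+B_{qs})$. Put
\begin{equation}\label{z}
z(i,j)=\begin{cases}V_j-U_{i-1}&\mbox{for a low pair},\\ V_{j-1}-U_i&\mbox{for a high pair},\end{cases}
\end{equation}
$$T^{\rm low}(z)=\begin{pmatrix}0&z\\-\infty&0\end{pmatrix},\qquad
T^{\rm high}(z)=\begin{pmatrix}0&-\infty\\-z&0\end{pmatrix}.$$
Each cell $Q$ of the tree stores a matrix $T(Q)$. An open leaf stores the identity, which has $0$ on the diagonal and $-\infty$ elsewhere. A closed leaf with corner $(i,j)$ stores $T^{\rm low}(z(i,j))$ or $T^{\rm high}(z(i,j))$, according to its type. A split cell stores the product of its children's matrices, taken by increasing rows and, within a row, by increasing columns.

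\begin{lemma}\label{test}
$G=U_S-\big(T^{\rm low}(0)\otimes T({\rm root})\otimes T^{\rm high}(V_S-U_S)\big)_{11}$.
\end{lemma}

The proof is in Subsection~3.2. Whenever a set of cells of equal height is relabelled or split, we recompute their matrices and those of their ancestors. This is done height by height, visiting each ancestor once.

\medskip
{\bf Batches.} Cells created together form a \emph{batch}. A batch consists of all children of some $p$ cells of equal height. Each batch runs its own procedure, which from time to time calls $ask(\alpha,\beta)$ with two keys $\alpha\le\beta$. The batch then waits until it receives one of the answers
$$\mbox{``}\alpha\le t^*\mbox{''}\qquad\mbox{or}\qquad\mbox{``}t^*<\beta\mbox{''}.$$
At least one of these statements is true. If both are, either may be given.

A batch $\B$ of positive height uses the operation $update(\alpha,\beta)$. It treats each $Q\in\B$ that is still a leaf as follows:
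\begin{center}
close $Q$ if $a(Q)\ge\alpha$; otherwise open $Q$ if $b(Q)<\beta$; otherwise split $Q$.
\end{center}
The new leaves are provisionally open, and the matrices are recomputed. The new leaves, if any, form \emph{one} new batch. It is started at once and runs until it waits or finishes.

In the next algorithm, $E$ always denotes the set of those values $a(Q)$ and $b(Q)$, $Q\in\B$, which lie strictly between $\lo$ and $\hi$. The median of $E$ is its $\lceil|E|/2\rceil$-th smallest element.

\medskip
\noindent{\bf Algorithm B} (a batch $\B$ of positive height with $p$ parents).
\begin{lstlisting}
$\kappa:=2^{10}p$; $\lo:=\bot$; $\hi:=\top$
while ($|E|>\kappa$)
   $m:=$ the median of $E$
   $P:=\{Q\in\B:\ Q\mbox{ is pure and }a(Q)<m\le b(Q)\}$
   $E_a:=\{m\}\cup\{\mbox{the }\kappa\mbox{-th, }2\kappa\mbox{-th, }\dots\mbox{ smallest of }a(Q),\ Q\in P\}$
   $E_b:=\{m\}\cup\{\mbox{the }\kappa\mbox{-th, }2\kappa\mbox{-th, }\dots\mbox{ greatest of }b(Q),\ Q\in P\}$
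   $\alpha:=\min E_a$; $\beta:=\max E_b$
   while ($\lo<m<\hi$)
      $update(\alpha,\beta)$
      $ask(\alpha,\beta)$
      if (the answer is $\alpha\le t^*$)
         if ($\alpha=m$) $\lo:=m$ else $\alpha:=$ its successor in $E_a$
      else
         if ($\beta=m$) $\hi:=m$ else $\beta:=$ its predecessor in $E_b$
      end if
   end while
end while
$update(\hi,\lo)$
\end{lstlisting}

Note the order of the arguments in the last line. That call splits every remaining leaf of the batch with $a(Q)<\hi$ and $b(Q)\ge\lo$. A batch of single pairs performs an ordinary binary search.

\medskip
\noindent{\bf Algorithm C} (a batch of height $0$).
\begin{lstlisting}
$E:=$ the set of all keys of the batch
while ($E$ is not empty)
   $m:=$ the median of $E$
   open the pairs with keys in $E$ less than $m$,
      and close the other pairs with keys in $E$
   $ask(m,m)$
   if (the answer is $m\le t^*$)
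      open the pair with key $m$; delete from $E$ the keys $\le m$
   else
      delete from $E$ the keys $\ge m$
   end if
end while
\end{lstlisting}

The main loop chooses a waiting batch that can be answered. This batch then runs until it waits again or finishes.

\medskip
\noindent{\bf Algorithm D.}
\begin{lstlisting}
$\lambda:=\bot$; $\rho:=\top$
split the root and start the batch of its children
while (some batch is waiting)
   $\alpha:=$ the least first argument of the waiting questions
   $\beta:=$ the greatest second argument of the waiting questions
   if ($\alpha\le\lambda$ or ($\beta<\rho$ and $G<k(\alpha)$))
      $\lambda:=\max\{\lambda,\alpha\}$
      answer $\alpha\le t^*$ to one batch whose first argument is $\alpha$
   else
      $\rho:=\min\{\rho,\beta\}$
      answer $t^*<\beta$ to one batch whose second argument is $\beta$
   end if
end while
return $\lambda$
\end{lstlisting}

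\begin{theorem}\label{general}
For arbitrary nonnegative capacities, any cost satisfying $(\ref{mono})$, and any nonincreasing target, Algorithm~D returns $t^*$ in $O(N)$ operations.
\end{theorem}

Correctness is established in Subsection~3.3 and the complexity bound in Sec.~4.

\subsection{A large control group}

When controls are much more numerous than treated subjects, most of them need not be read.

\begin{theorem}\label{few}
If $K\le L$, then the matching of Theorem~$\ref{main}$ can be found in $O(K\log(2+L/K))$ operations.
\end{theorem}

The proof is in Sec.~5. This order is optimal among algorithms that learn about the scores only through binary tests. Indeed, let the $Y_j$ be distinct, let the $X_i$ be any $K$ of them, and take $k=K$. There are $\binom LK\ge(L/K)^K$ different required outputs, so $K\log_2(L/K)$ tests are necessary. Reading the $K$ treated scores is necessary as well.

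\section{$1$-to-$n$ matching and weighted observations}

\subsection{$1$-to-$n$ matching}

Now a treated subject may receive up to $n$ controls, and each control is used at most once. Ruzankin (2017, Theorem~4) maximizes the number of pairs and points out that the number of matched treated subjects need not then be maximal. Both numbers can be maximized together, and the distance minimized as well.

\begin{theorem}\label{many}
Among the $1$-to-$n$ matchings obeying a caliper that satisfies $(\ref{lip})$, some maximize both the number of pairs and the number of matched treated subjects. One of these with the least maximal within-pair distance can be found in $O(N)$ operations, uniformly in $n$.
\end{theorem}

\subsection{Weighted observations}

Let $u_i$ and $v_j$ be the probabilities of the points $X_i$ and $Y_j$ under two distributions. With a constant target and the cost $|X_i-Y_j|$, Theorem~\ref{general} gives the least distance within which a prescribed mass can be transported. A nonconstant target gives the Prokhorov distance. By the theorem of Strassen (1965), that distance is the infimum of those $\varepsilon\ge0$ for which some random variables $\xi,\eta$ with the given distributions satisfy ${\bf P}(|\xi-\eta|>\varepsilon)\le\varepsilon$.

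\begin{theorem}\label{prokh}
The Prokhorov distance between two distributions on the line with $N$ sorted atoms in total can be computed exactly in $O(N)$ operations.
\end{theorem}

Theorems~\ref{many} and~\ref{prokh} are derived from Theorem~\ref{general} in Sec.~5.

\section{Proofs of optimality}

\subsection{Proof for Algorithm A}

{\bf Proof of Lemma~\ref{greedy}.} The number of operations and the integrality are evident. Consider the problem that remains at the current pair $(i,j)$: the rows from $i$ on and the columns from $j$ on, with their current capacities.

If $\tau(i,j)>t$, then no pair in the shadow of $(i,j)$ may be used. The shadow contains the remaining part of column $j$ if the pair is low, and of row $i$ if it is high. So nothing is lost by the step.

Let $\tau(i,j)\le t$. Among the plans of maximal size for the remaining problem, take one with the greatest $f_{ij}$. Suppose that $f_{ij}<\min\{u_i,v_j\}$. If the plan uses both $(i,j')$ and $(i',j)$ for some $j'>j$ and $i'>i$, then $\tau(i',j')\le t$, since the shadow of $(i',j')$ contains one of these pairs. We can then move a small amount from these two pairs to $(i,j)$ and $(i',j')$. If it uses another pair in row $i$ but none in column $j$, then column $j$ has spare capacity, and we can move a small amount from that pair to $(i,j)$. The opposite case is symmetric. If it uses no such pair, we can simply increase $f_{ij}$. Each case contradicts the choice of the plan. Hence $f_{ij}=\min\{u_i,v_j\}$, and the lemma follows by induction.\done

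\subsection{Proof for the test}

{\bf Proof of Lemma~\ref{test}.} Call the corners of the closed leaves \emph{marks}, and list them in the order in which their matrices enter $T({\rm root})$. Add an artificial low mark $(1,0)$ at the beginning and an artificial high mark $(S,S+1)$ at the end. Formula (\ref{z}) gives them the values $0$ and $V_S-U_S$.

A \emph{chain} is a subsequence, possibly empty, of the form low, high, \dots, low, high. Its value is the sum of $z$ over its low marks minus the sum of $z$ over its high marks. The matrix entry in the lemma equals the maximal value $\Delta$ of a chain. We must show that $G=U_S-\Delta$.

\emph{Changing the order.} The order of the genuine marks extends the coordinatewise partial order of pairs, as one sees at the lowest common ancestor of two leaves. The order by rows, and by columns within a row, also extends it. Any two linear extensions of a finite partial order are connected by exchanges of adjacent incomparable elements. We check that such an exchange preserves $\Delta$.

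If the two marks have the same type, no chain contains both. Otherwise let $(i,j)$ be the low mark and $(i',j')$ the high one. They are incomparable and the second is not in the shadow of the first, so $i'<i$ and $j'>j$. Therefore
$$z(i,j)=V_j-U_{i-1}\le V_{j'-1}-U_{i'}=z(i',j').$$
If a chain contains both marks, they are consecutive in it, and deleting them leaves a chain of no smaller value. Thus in either order $\Delta$ is attained by a chain containing at most one of the two marks, and $\Delta$ is preserved. From now on the marks are ordered by rows. Within a row, low marks precede high ones.

\emph{The deficiency.} Let $l_i$ be the greatest column of a low mark in the rows $\le i$, and let $r_i+1$ be the least column of a high mark in the rows $\ge i$. The unblocked columns of row $i$ form the interval $(l_i,r_i]$. Both sequences are nondecreasing, and $l_i\le r_i$ because no pair is both low and high. By the max-flow min-cut theorem (Ford and Fulkerson, 1962),
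$$G=U_S-\max_I\delta(I),\qquad \delta(I)=\sum_{i\in I}u_i-\sum_{j\in\Gamma(I)}v_j,$$
where $I$ runs over the sets of rows and $\Gamma(I)=\bigcup_{i\in I}(l_i,r_i]$.

Take a chain. Each low mark $(i,j)$ and the following high mark $(i',j')$ define an interval of rows $[i,i']$, and these intervals are disjoint. The unblocked columns of these rows lie in $(j,j'-1]$, where $j\le j'-1$. Also,
\begin{equation}\label{dz}
(U_{i'}-U_{i-1})-(V_{j'-1}-V_j)=z(i,j)-z(i',j').
\end{equation}
So, for the union $I$ of the intervals, $\delta(I)$ is at least the value of the chain. Hence $\max_I\delta(I)\ge\Delta$.

Conversely, take a nonempty $I$. Divide it into runs by cutting between consecutive elements $x<y$ whenever $r_x<l_y$. A run with first row $i$ and last row $i'$ has exactly the unblocked columns $(l_i,r_{i'}]$. These sets are disjoint for different runs, so $\delta(I)$ is the sum of $\delta$ over the runs. For the run in question choose a low mark $(i_0,l_i)$ with $i_0\le i$ and a high mark $(i_1,r_{i'}+1)$ with $i_1\ge i'$. The low mark precedes the high one, and by (\ref{dz}) the difference of their values is at least $\delta$ of the run.

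The low mark chosen for the next run, if there is one, has column at least $r_{i'}+1$. Its row exceeds $i_1$, since otherwise its shadow would contain the high mark $(i_1,r_{i'}+1)$; both marks are genuine here. So the chosen marks form a chain, and $\delta(I)\le\Delta$. Finally, $\delta(\emptyset)=0\le\Delta$.\done

\subsection{Proof for Algorithm D}

We show by induction that all answers are true, so that $\lambda\le t^*<\rho$ at all times. The following two properties hold at the start of every iteration of Algorithm~D.

\begin{enumerate}
\item[(i)] In a batch waiting at $ask(\alpha',\beta')$, closed leaves have $a(Q)\ge\alpha'$ and open leaves have $b(Q)<\beta'$.
\item[(ii)] In a finished batch, closed leaves have $a(Q)\ge\rho$ and open leaves have $b(Q)\le\lambda$.
\end{enumerate}
For Algorithm~B they follow from the most recent update, since $\lo\le\lambda$ and $\hi\ge\rho$. In Algorithm~C, a key deleted from $E$ is either open, at most $\lambda$, and below all remaining keys, or closed, at least $\rho$, and above all remaining keys. This gives both properties for batches of height $0$.

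Let $\alpha\le\beta$ be the keys chosen in an iteration. If $\alpha\le\lambda$, the answer ``$\alpha\le t^*$'' is true. If $\alpha>\lambda$ and $\beta\ge\rho$, the answer ``$t^*<\beta$'' is true. There remains the case $\lambda<\alpha\le\beta<\rho$.

In this case, by (i) and (ii), every closed leaf has $a(Q)\ge\alpha$ and every open leaf has $b(Q)<\beta$. So blocked pairs have keys at least $\alpha$. Unblocked pairs lie in open leaves and have keys less than $\beta$. Consequently,
$$F(\alpha)\le G\le F(\beta).$$
If $G<k(\alpha)$, then $\alpha\le t^*$ by (\ref{thr}). Otherwise $F(\beta)\ge k(\alpha)\ge k(\beta)$, and $t^*<\beta$ by (\ref{thr}). The answer is true in both cases.

There are finitely many batches, and each asks finitely many questions, so the algorithm stops. If $t^*=\bot$, then $\lambda=\bot$. Otherwise consider the pair with key $t^*$. The root is split at the start. Every other cell $Q$ of positive height in the tree that contains this pair has $a(Q)\le t^*<\hi$ and $b(Q)\ge t^*\ge\lo$, so it is split no later than the last update of its batch. Hence the pair eventually belongs to a finished batch of height $0$. By (ii) and $t^*<\rho$ it is open, and then $t^*\le\lambda$. Thus $\lambda=t^*$.\done

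\section{Complexity of the main algorithm}

We first show that only $O(N)$ cells are created. We then show that the changes come in so few portions that maintaining the matrices also costs $O(N)$. Say that a cell $Q$ \emph{spans} $t$ if $a(Q)\le t\le b(Q)$.

\begin{lemma}\label{cross}
Let a cell be tiled by an $r\times r$ array of cells of equal height. For any $t$, at most $6r$ of them span $t$.
\end{lemma}

\noindent{\bf Proof.} Consider one of the $2r-1$ antidiagonals of the array. Take two cells $Q,Q'$ on it, where $Q'$ has the greater rows and the smaller columns. Then $Q'$ lies in the shadow of every low pair of $Q$, and $Q$ lies in the shadow of every high pair of $Q'$. So the two cells are not both mixed. If both are low, then $b(Q)<a(Q')$, and if both are high, then $b(Q')<a(Q)$. Hence at most one mixed, one low, and one high cell of the antidiagonal span $t$.\done

Put $\mu=D/2=2^{16}$.

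\begin{lemma}\label{batch}
A batch of positive height with $p$ parents makes at most $\mu$ updates. It splits at most $\mu p$ cells that do not span $t^*$.
\end{lemma}

\noindent{\bf Proof.} Call an iteration of the outer loop of Algorithm~B a \emph{phase}. Initially $|E|\le2D^2p=2^{25}\kappa$, and each phase at least halves $|E|$. So there are at most $25$ phases. Lemma~\ref{cross}, applied to each parent, gives $|P|\le6Dp=768\kappa$. Hence $E_a$ and $E_b$ have at most $769$ elements each. Every answer advances $\alpha$ or $\beta$ or ends the phase, so a phase has at most $1537$ updates. The total is at most $25\cdot1537+1<\mu$.

Call a split cell \emph{superfluous} if it does not span $t^*$. Such a cell is pure. If it is split during a phase by $update(\alpha,\beta)$, then
$$a(Q)<\alpha\le m\le\beta\le b(Q),$$
and so $Q\in P$. There are two possibilities.

Suppose that $t^*<a(Q)$. All elements of $E_a$ below $\alpha$ have been confirmed to be at most $t^*$. Thus $\alpha$ is the least element of $E_a$ exceeding $t^*$, which is the same for all such cells in the phase. The key $a(Q)$ is below $\alpha$ and above its predecessor in $E_a$, if there is one. At most $\kappa$ cells of $P$ have this property.

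Suppose that $b(Q)<t^*$. All elements of $E_b$ above $\beta$ have been confirmed to exceed $t^*$. Thus $\beta$ is the greatest element of $E_b$ not exceeding $t^*$. The key $b(Q)$ is at least $\beta$ and below its successor in $E_b$, if there is one. Again at most $\kappa$ cells of $P$ have this property.

A superfluous cell split in the last update satisfies $\lo\le t^*<a(Q)<\hi$ or $\lo\le b(Q)<t^*<\hi$. So one of its keys belongs to $E\cup\{\lo\}$. Different cells of a batch have no key in common, so there are at most $\kappa+1$ such cells. Altogether the number of superfluous cells is at most $51\kappa+1\le64\kappa=\mu p$.\done

{\bf The number of cells.} Let $s_h$ be the number of split cells of height $h$. The numbers $p$ of the batches of height $h$ add up to $s_{h+1}$. By Lemma~\ref{cross} for the whole table and Lemma~\ref{batch},
$$s_H=1,\qquad s_h\le\frac{6S}{D^h}+\frac D2\,s_{h+1}\quad(1\le h<H).$$
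Downward induction gives $s_h\le12S/D^h$. Hence the number $N_h$ of cells of height $h$ in the final tree satisfies
\begin{equation}\label{count}
N_h\le\frac{12DS}{D^h},\qquad\mbox{that is,}\qquad \mu^hN_h\le12DS\,2^{-h}\quad(0\le h\le H).
\end{equation}

{\bf Work inside the batches.} An element of given rank can be selected in linear time (Blum et al., 1973). Algorithm~B makes a bounded number of selections and passes through its batch. In Algorithm~C the sizes of $E$ decrease geometrically. We charge the creation of a cell to the batch containing it. Apart from the matrices, a batch $\B$ then costs $O(|\B|)$ operations, and the total is $O(S)$ by (\ref{count}).

\medskip
{\bf Recomputing the matrices.} One matrix is recomputed in $O(D^2)=O(1)$ operations. Regard the root as a batch of height $H$ which makes one update. The batches form a tree in which each has at most $\mu$ children, because an update creates at most one batch. All ancestors at height $h$ of the cells of a batch $\B$ belong to a single batch, which we denote by $\B_h$. If $\B$ itself has height $h$, put $\B_h=\B$.

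A batch of height $h$ has at most $\mu^{h-g}$ descendant batches of height $g$. So it and its descendants of positive height together make at most $\mu+\cdots+\mu^h\le2\mu^h$ updates. Each of these recomputes at height $h$ only matrices of that batch. Thus updates cause at most $2\mu^hN_h$ recomputations at height $h$.

Now let $\B$ have height $0$. In iteration $r=0,1,\dots$ of Algorithm~C we have $|E|\le2^{-r}|\B|$, and the labels are changed at most twice. So $\B$ causes at most
$$2\sum_{r\ge0}\min\{|\B_h|,\ 2^{-r}|\B|\}\le2h|\B_h|+2^{2-h}|\B|$$
recomputations at height $h$. Here we used the first term of the minimum for $r<h$ and the second for $r\ge h$. A batch of height $h$ serves as $\B_h$ for at most $\mu^h$ batches $\B$ of height $0$. By (\ref{count}), the number of all recomputations is therefore at most
$$\sum_{h=0}^H\Big((2+2h)\mu^hN_h+2^{2-h}N_0\Big)\le12DS\sum_{h\ge0}(6+2h)2^{-h}=O(S).$$

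{\bf The main loop.} The batches of positive height ask at most $2\mu^H$ questions. There are at most $\mu^H$ batches of height $0$, and each asks $O(\log S)$ questions. Keep the waiting batches in two balanced search trees, ordered by the first and by the second argument. By Lemma~\ref{test}, $G$ is available in $O(1)$ operations, so choosing an answer takes $O(\log S)$. Since $\mu^H=S^{16/17}$, the main loop costs $O(S^{16/17}\log^2S)=O(S)$.

The sums $U_i$ and $V_j$ are computed once in $O(S)$ operations, and $S=O(N)$. This completes the proof of Theorem~\ref{general}.\done

\section{Proofs for the matching problems}

{\bf Proof of Theorem~\ref{main}.} Take unit capacities. Put $w(i,j)=|X_i-Y_j|$ if the pair obeys the caliper, and $w(i,j)=+\infty$ otherwise. On passing from $(i,j)$ to a pair $(i',j')$ in its shadow, the distance grows by exactly $|X_{i'}-X_i|+|Y_{j'}-Y_j|$. By (\ref{lip}) the caliper grows by at most this amount. So a violation of the caliper is inherited by the whole shadow, and (\ref{mono}) holds.

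Algorithm~A, with all pairs of finite cost allowed, gives $M$. Find $t^*$ for the constant target $k$ by Theorem~\ref{general}. Its cost is finite since $k\le M$. Run Algorithm~A with $t=t^*$ and keep $k$ of the resulting pairs. Their keys are at most $t^*$, whereas every matching of $k$ pairs uses a key at least $t^*$. Hence the maximal distance is the least possible.\done

\noindent{\bf Proof of Theorem~\ref{few}.} We reduce the number of controls to at most $2K$. For this we use the familiar fact that no unmatched subject need lie inside a pair (see, e.g., Observation~3.2 in Angrick et al., 2026).

Let $q_i$ be the least $j$ with $Y_j\ge X_i$, or $L+1$ if there is none, and put $q_0=1$. Doubling search from $q_{i-1}$ finds $q_i$ in $O(\log(2+q_i-q_{i-1}))$ operations. By concavity the total is $O(K\log(2+L/K))$. Put
$$e_1^+=q_1,\quad e_i^+=\max\{q_i,\,e_{i-1}^++1\};\qquad
e_K^-=q_K-1,\quad e_i^-=\min\{q_i-1,\,e_{i+1}^--1\}.$$
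Both sequences are strictly increasing. Let $J$ be the set of their terms. By induction, $J$ contains all integers of $[q_i,e_i^+]$ and of $[e_i^-,q_i-1]$.

Take any matching. If a high pair $(i,j)$ has an unmatched control in $[q_i,j]$, or a low pair has one in $[j,q_i-1]$, replace $j$ by that control. By (\ref{mono}) the cost of the pair does not increase. The sum of $|j-q_i+1/2|$ over the pairs decreases, so eventually no replacement is possible.

Suppose that a matched control $j$ is then outside $J$. Let $[x,y]$ be the maximal interval of matched controls containing $j$. Each of their $y-x+1$ partners has $x\le q_i\le y+1$. Those with $q_i\le j$ have distinct values $e_i^+\in[x,j-1]$, and those with $q_i>j$ have distinct values $e_i^-\in[j+1,y]$. So there are at most $y-x$ partners, a contradiction. It therefore suffices to apply Theorem~\ref{main} to the controls with indices in $J$. They are listed in order by merging the two sequences, and all this takes $O(K)$ further operations.\done

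\noindent{\bf Proof of Theorem~\ref{many}.} We may assume $M\ge1$. Let $\mathcal M_1$ be the matching of Theorem~\ref{main} with $k=M$. The same proof with $u_i=n$ gives a $1$-to-$n$ matching $\mathcal M_n$ with the maximal number of pairs and, subject to this, the least maximal distance. Let $d_1$ and $d_n$ be the maximal distances in these matchings.

Keeping one pair for each matched treated subject turns a $1$-to-$n$ matching into a one-to-one matching. So at most $M$ treated subjects can be matched. For the same reason, a matching with $|\mathcal M_n|$ pairs and $M$ treated subjects has maximal distance at least $\max\{d_1,d_n\}$.

We attain these values by an alternating path argument of the kind used for the theorem of Mendelsohn and Dulmage (1958). Replace each treated subject by as many copies as it has controls in $\mathcal M_n$, but by at least one. Then $\mathcal M_n$ becomes one-to-one. Let $\mathcal M_1$ use the first copies. The components of their union are alternating paths and cycles, or common pairs. In each component keep the pairs of $\mathcal M_n$ if they outnumber those of $\mathcal M_1$, and otherwise keep the pairs of $\mathcal M_1$. In the first case the kept pairs cover the entire component. The result has at least $|\mathcal M_n|$ pairs, covers every subject matched in $\mathcal M_1$, and has no distance above $\max\{d_1,d_n\}$. There are at most $N$ copies, so the construction takes $O(N)$ operations.\done

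\noindent{\bf Proof of Theorem~\ref{prokh}.} Let $d(f)$ be the greatest distance used by a plan $f$, with $d(0)=0$. Every plan can be completed to a joint distribution with the given marginals, and every restriction of such a distribution is a plan. So the Prokhorov distance equals
$$\min_f\max\{d(f),\,1-|f|\}.$$
Take $w(i,j)=|X_i-Y_j|$ and $k(t)=1-w(t)$, where $w(t)$ is the first component of the key $t$. Find $t^*$, and let $f^*$ be the plan given by Algorithm~A for $t=t^*$. Put $d^*=w(t^*)$, or $d^*=0$ if $t^*=\bot$. We claim that the minimum equals $\varepsilon=\max\{d^*,1-|f^*|\}$. The plan $f^*$ shows that it is at most $\varepsilon$.

Let $f$ be any plan. Suppose first that it uses a key greater than $t^*$, and let $t'$ be the least key greater than $t^*$. By (\ref{thr}), $|f^*|=F(t')\ge1-w(t')$, whence $d(f)\ge w(t')\ge\varepsilon$.

Otherwise $1-|f|\ge1-|f^*|$, which settles the case $t^*=\bot$. If $t^*$ is a key, then either $f$ uses it and $d(f)\ge d^*$, or $1-|f|\ge1-F(t^*)>d^*$. In all cases $\max\{d(f),1-|f|\}\ge\varepsilon$.\done

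\end{document}
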